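# On the loss of order in inexact Newton regularizations and its removal in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact Newton regularization `REGINN` is studied in real Banach spaces, with a penalty that is uniformly convex of power type. The derivative has to satisfy the usual local factorization condition and the initial guess has to be close to the solution. Rieder's error bound contains a factor which grows with each Newton step and lowers the rate. For safeguarded tolerances bounded away from 0 and 1 this factor is removed in two situations: for all of his linear filters in Hilbert spaces, and for a shifted Tikhonov–Phillips scheme with an *arbitrary* Banach data space. The Bregman error is then $\mathcal O(\delta)$ under the benchmark source condition, and the same estimate covers weaker source conditions. The shift has no effect for Hilbert data. Without it the loss can be real: for the Levenberg–Marquardt scheme with tolerances $\mu_n$, the worst loss over all data spaces and penalties is $\prod_n 2/(1+\mu_n)$, up to constants.

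## 1. Introduction

Our subject is the ill-posed equation

$$F(x)=y^\delta \tag{1.1}$$

where $F:\mathsf D(F)\subset X\to Y$ maps between real Banach spaces. The data approximate $y=F(x^\dagger)$ with a known accuracy $\delta>0$:

$$\|y-y^\delta\|\le\delta. \tag{1.2}$$

For Hilbert spaces Rieder [19] introduced the algorithm `REGINN`. Its $n$th Newton step regularizes the linearized equation until the residual has dropped by a factor $\mu_n$, the *tolerance*. A discrepancy principle ends the iteration after $N$ steps. Under the benchmark source condition $x^\dagger-x_0\in\mathsf R(F'(x^\dagger)^*)$, a factorization of $F'$ and smallness assumptions, his main result [19, theorem 5.1] gives

$$\|x^\dagger-x_N\|^2\le C\,\Lambda^N\delta=\mathcal O\big(\delta^{1-\log_{1/\eta}\Lambda}\big). \tag{1.3}$$

Here $\eta<1$ is the reduction factor of the residuals and $\Lambda>1$ bounds the growth of the source element in one step.

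Hanke [7] and Jin [10] reached the optimal order for particular inner schemes in Hilbert spaces. Banach space versions of `REGINN` are known to converge [12, 16, 17], but we know of no published rates under source conditions when $Y$ is not a Hilbert space. Such data spaces are natural for impulsive or uniformly bounded noise. We show that a loss as in (1.3) does occur there, determine its worst-case size for the Levenberg–Marquardt scheme, and give an inner scheme which avoids it.

Section 2 contains the algorithm and the standing assumptions: a uniformly convex penalty, Rieder's factorization of $F'$, and safeguarded tolerances. The inner and the outer iteration are analysed in sections 3 and 4.

Our main result is in section 5. It concerns Rieder's linear filters in Hilbert spaces and a shifted Tikhonov–Phillips scheme in Banach spaces. For a good initial guess and tolerances bounded away from 0 and 1, the Bregman error is at most $C\varphi(\delta)$, where $\varphi$ measures the smoothness of the individual solution. The benchmark source condition gives $\varphi(\delta)=\mathcal O(\delta)$, that is, (1.3) with $\Lambda=1$. The constant does not depend on the geometry of $Y$.

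Section 6 treats the unshifted Levenberg–Marquardt scheme under a closeness condition like Rieder's. There $\Lambda^N$ can be replaced by $\prod_{n<N}2/(1+\mu_n)$, and decreasing tolerances remove the loss for Hölder smoothness below the benchmark. A model problem with data in $\ell^\infty$ shows that this product is sharp (section 7). Related work is discussed at the end.

## 2. The algorithm and first estimates

Let $\Theta:X\to\,]-\infty,\infty]$ be lower semicontinuous with $\Theta(x^\dagger)<\infty$. For some $m\ge2$ and all $a\in\,]0,1[$, $x,x'\in X$, let

$$\Theta(ax+(1-a)x')+\frac{a(1-a)}{m}\|x-x'\|^m\le a\Theta(x)+(1-a)\Theta(x'). \tag{2.1}$$

A suitable multiple of $\|\cdot\|^{\max\{p,2\}}$ on $L^p$, $1<p<\infty$, is an example, and convex terms or constraints may be added. We speak of the *Hilbert setting* if $X$ and $Y$ are Hilbert spaces, $\Theta=\frac12\|\cdot\|^2$ and $m=2$.

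A proper lower semicontinuous function satisfying (2.1) has a unique minimizer $\hat x$, and at $x$ it exceeds its minimum by at least $\|x-\hat x\|^m/m$, see [21, section 3.5]. For $\xi\in X^*$ let $x(\xi)$ minimize $\Theta-\xi$. We measure errors by the Bregman distance

$$\Delta(\xi):=\Theta(x^\dagger)-\Theta(x(\xi))-\langle\xi,x^\dagger-x(\xi)\rangle,$$

which satisfies

$$\|x(\xi)-x^\dagger\|^m\le m\Delta(\xi),\qquad \Delta(\xi')\ge\Delta(\xi)+\langle\xi'-\xi,x(\xi)-x^\dagger\rangle. \tag{2.2}$$

In the Hilbert setting $x(\xi)=\xi$ and $\Delta(\xi)=\frac12\|\xi-x^\dagger\|^2$.

The sum and chain rules for subdifferentials [21, section 2.8] yield the following *multiplier rule*. Let $r(x)=r(0)-Bx$ with $B\in\mathcal L(X,Y)$. Let $g:Y\to\,]-\infty,\infty]$ be convex and lower semicontinuous, as well as finite and continuous at $r(x^\dagger)$. Then the minimizer $\hat x$ of $\Theta-\xi+g\circ r$ is characterized by

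$$\hat x=x(\xi+B^*v)\qquad\text{for some } v\in\partial g(r(\hat x)). \tag{2.3}$$

Throughout, $F$ is continuously differentiable on the closed ball $B_\rho=B_\rho(x^\dagger)$. With $A:=F'(x^\dagger)$ we assume that there are $Q(x)\in\mathcal L(Y)$ and $C_Q>0$ such that

$$F'(x)=Q(x)A,\qquad\|I-Q(x)\|\le C_Q\|x-x^\dagger\|,\qquad\|F'(x)\|\le1\qquad(x\in B_\rho). \tag{2.4}$$

This follows from conditions (2.7) and (3.2) of [19]. Shrinking $\rho$, we suppose $C_Q\rho\le1/2$.

The algorithm starts from $\xi_0\in X^*$ and $x_0=x(\xi_0)$. We write

$$A_n=F'(x_n),\quad b_n=y^\delta-F(x_n),\quad d_n=\|b_n\|,\quad t_n=\mu_nd_n,\quad r_n(x)=b_n-A_n(x-x_n).$$

An inner scheme supplies $v_n\in Y^*$, and the update is

$$\xi_{n+1}=\xi_n+A_n^*v_n,\qquad x_{n+1}=x(\xi_{n+1}).$$

We stop at the first index $N=N(\delta)$ with $d_N\le R\delta$. Fix $\tau>1$, $0<\mu_{\min}\le\mu_{\max}<1$, $R\ge\tau/\mu_{\max}$ and $\beta\ge0$. The tolerances may be chosen in any way subject to

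$$\max\{\mu_{\min}(d_n/d_0)^\beta,\ \tau\delta/d_n\}\le\mu_n\le\mu_{\max}. \tag{2.5}$$

The term $\tau\delta/d_n$ is a safeguard against oversolving. We take $\beta=0$ until section 6.

We consider three inner schemes.

**Scheme I (linear filters, Hilbert setting).** As in [19, (4.7)], let $g_i$ be piecewise continuous, put $p_i(t)=1-tg_i(t)$, and assume for some $\alpha>0$ that

$$|g_i(t)|\le C_gi^\alpha,\qquad|p_i(t)|\le1,\qquad|tp_i(t)|\le C_pi^{-\alpha}\qquad(0\le t\le1). \tag{2.6}$$

For $i=1,2,\dots$ compute $v=g_i(A_nA_n^*)b_n$, and accept the first $v$ with $\|r_n(x_n+A_n^*v)\|<t_n$. This covers the Tikhonov–Phillips method, the truncated singular value decomposition, the Landweber iteration and the $\nu$-methods with $\nu\ge1$.

**Scheme II (shifted Tikhonov–Phillips).** Let $J$ be the subdifferential of $\frac12\|\cdot\|^2$ on $Y$. Thus $u^*\in J(u)$ means $\langle u^*,u\rangle=\|u\|^2=\|u^*\|^2$. The scheme stores $u_n\in Y$ and $u_n^*\in J(u_n)$, both zero for $n=0$. For $i=1,2,\dots$ put $s=i\,d_n^{m-2}$ and let $\hat x$ minimize

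$$\Theta(x)-\langle\xi_n,x\rangle+\frac1{2s}\|u_n+s\,r_n(x)\|^2-\langle u_n^*,r_n(x)\rangle. \tag{2.7}$$

By (2.3),

$$\hat x=x(\xi_n+A_n^*v),\qquad v=u^*-u_n^*,\qquad u^*\in J(u),\qquad u=u_n+s\,r_n(\hat x).$$

For the first $i$ with $\|r_n(\hat x)\|<t_n$ set $(v_n,u_{n+1},u_{n+1}^*)=(v,u,u^*)$.

If $Y$ is a Hilbert space, the last two terms of (2.7) equal $\frac s2\|r_n(x)\|^2$ up to a constant. In the Hilbert setting scheme II is therefore exactly the Tikhonov–Phillips version of `REGINN` in [19].

**Scheme III (Levenberg–Marquardt).** Let $x_{n+1}$ minimize $\Theta-\xi_n$ subject to $\|r_n(x)\|\le t_n$. If $\|r_n(x^\dagger)\|<t_n$, then (2.3) provides $v_n$ with

$$x_{n+1}=x(\xi_n+A_n^*v_n),\qquad\langle v_n,r_n(x_{n+1})\rangle=t_n\|v_n\|. \tag{2.8}$$

As $x_n$ is not feasible, $v_n\ne0$ and $\|r_n(x_{n+1})\|=t_n$. This is the unshifted Tikhonov–Phillips step with Hanke's parameter rule [6].

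We abbreviate

$$e_n=x_n-x^\dagger,\quad\Delta_n=\Delta(\xi_n),\quad\omega_n=C_Q(m\Delta_n)^{1/m},\quad\varepsilon_n=\|r_n(x^\dagger)\|,\quad Q_n=Q(x_n).$$

By (2.2), $C_Q\|e_n\|\le\omega_n$. Hence $\|I-Q_n\|\le\min\{\omega_n,1/2\}$ for $x_n\in B_\rho$.

**Lemma 2.1.** *Let $x_n\in B_\rho$. Then $\|Ae_n\|\le\frac43(d_n+\delta)$. If $d_n\ge\delta$, then*

$$\varepsilon_n\le\delta+4\omega_nd_n. \tag{2.9}$$

*If, further, $\varepsilon_n\le d_n$ and $\|r_n(x_{n+1})\|\le d_n$, then $\|Ae_{n+1}\|\le4d_n$. If also $x_{n+1}\in B_\rho$, then*

$$\big|\,d_{n+1}-\|r_n(x_{n+1})\|\,\big|\le10\max\{\omega_n,\omega_{n+1}\}\,d_n. \tag{2.10}$$

**Proof.** For $x_k\in B_\rho$, integration of (2.4) gives

$$\|F(x_k)-y-Ae_k\|\le\tfrac12C_Q\|e_k\|\,\|Ae_k\|.$$

This implies the first claim. It also shows that $G_k:=F(x_k)-y-A_ne_k$ satisfies $\|G_k\|\le(\omega_k/2+\omega_n)\|Ae_k\|$. For $d_n\ge\delta$ we get $\|G_n\|\le4\omega_nd_n$, and (2.9) follows from $r_n(x^\dagger)=y^\delta-y-G_n$.

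Next, $Ae_{n+1}=Q_n^{-1}(r_n(x^\dagger)-r_n(x_{n+1}))$ has norm at most $4d_n$. Finally, $b_{n+1}-r_n(x_{n+1})=G_n-G_{n+1}$ has norm at most $(8\omega_n+2\omega_{n+1})d_n$. □

Set

$$\theta=\frac{1+1/\tau}2,\qquad\eta=\frac{1+\mu_{\max}}2,\qquad\omega_*=\min\{C_Q\rho,\ \theta-1/\tau,\ \eta-\mu_{\max}\}.$$

If $d_n>R\delta$ and $10\omega_n\le\omega_*\mu_n$, then (2.5) and (2.9) yield

$$x_n\in B_\rho,\qquad d_n>R\delta,\qquad\varepsilon_n\le\theta t_n. \tag{2.11}$$

Unless stated otherwise, constants depend only on $m$, $C_Q$, $\rho$, $\tau$, $R$, $\mu_{\min}$, $\mu_{\max}$ and the constants in (2.6).

## 3. Termination of the inner schemes

In this section $n$ is fixed and (2.11) is assumed. For $v\in Y^*$ put

$$f(v)=\Delta(\xi_n+A_n^*v),\qquad r(v)=r_n\big(x(\xi_n+A_n^*v)\big).$$

Since $A_n(x-x^\dagger)=r_n(x^\dagger)-r_n(x)$, inequality (2.2) gives

$$0\le f(v)\le f(z)+\langle z-v,r(v)\rangle+\varepsilon_n\|z-v\|\qquad(v,z\in Y^*). \tag{3.1}$$

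One may view $z$ as an approximate source element for the current error, with defect $f(z)$. The step replaces it by $z-v_n$. We need a measure of size under which this replacement causes almost no growth.

For scheme I we take $H_n(z)=\|z\|$. For scheme II we take

$$H_n(z)=\big(\|u_n\|^2-2\langle u_n^*+z,u_n\rangle+2\|u_n^*+z\|^2\big)^{1/2}.$$

From $5(a^2-2ac+2c^2)\ge(a+c)^2$ we obtain $\|u_n\|+\|u_n^*+z\|\le\sqrt5\,H_n(z)$. Consequently,

$$|H_n(z)^2-H_n(z')^2|\le2\sqrt5\,\|z-z'\|\,(H_n(z)+H_n(z')).$$

So both schemes satisfy

$$\|z\|\le3H_n(z),\qquad|H_n(z)-H_n(z')|\le5\|z-z'\|,\qquad H_0(0)=0. \tag{3.2}$$

**Lemma 3.1.** *Assume (2.11). Then schemes I and II terminate. There is a constant $K$ such that*

$$H_{n+1}(z-v_n)\le(1+K\sigma)H_n(z)+\frac{Kf(z)}{\sigma t_n} \tag{3.3}$$

*for all $z\in Y^*$ and all $\sigma\in\,]0,1]$ with $\sigma\ge\varepsilon_n/t_n$.*

**Proof.** Write $t=t_n$, and put $s=i^\alpha$ in scheme I. We first show that

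$$st\le C\,\big(H_n(z)+f(z)/t\big) \tag{3.4}$$

holds for $i=1$ and for every rejected index $i$.

For $i=1$ both schemes have $s=d_n^{m-2}$. From $d_n\le\varepsilon_n+\|A_ne_n\|$ we get $(1-\theta)d_n\le\|e_n\|$. So (2.2) and (3.1) with $v=0$ give

$$d_n^m\le Cf(0)\le C\,(f(z)+2d_n\|z\|).$$

As $t\le d_n$, this proves (3.4).

Let $i$ be rejected in scheme I. With $h=x^\dagger-x_n-A_n^*z$ we have $\|h\|^2=2f(z)$ and

$$b_n=A_nA_n^*z+A_nh+r_n(x^\dagger). \tag{3.5}$$

By (2.6),

$$t\le\|p_i(A_nA_n^*)b_n\|\le C_p\|z\|/s+\sqrt{2C_pf(z)/s}+\theta t.$$

One of the first two terms on the right is at least $(1-\theta)t/2$, which gives (3.4).

In scheme II put $q=u_n^*+z$, so that $z-v=q-u^*$. Multiplying (3.1) by $s$ we find, for every $i$,

$$\langle u^*-q,u-u_n\rangle\le s\,\big(f(z)+\varepsilon_n\|u^*-q\|\big). \tag{3.6}$$

Let $c=\max\{\|u_n\|,\|q\|\}\le3H_n(z)$ and $a=\|u\|+c$. The left-hand side of (3.6) is at least $\|u\|^2-2c\|u\|-c^2\ge a^2-4ca$. If $i$ is rejected, then $st\le\|u-u_n\|\le a$, so the right-hand side is at most $a(f(z)/t+\theta a)$. Hence

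$$st\le a\le\frac{4c+f(z)/t}{1-\theta},$$

which is (3.4).

The rejected indices are thus bounded, and both schemes terminate. Consecutive values of $s$ have a bounded ratio. Therefore (3.4) holds for the accepted index too, with a larger $C$.

For the accepted index we claim that

$$H_{n+1}(z-v_n)\le H_n(z)+C\big(\sqrt{sf(z)}+s\varepsilon_n\big). \tag{3.7}$$

In scheme I, (3.5) gives

$$z-v_n=p_i(A_nA_n^*)z-g_i(A_nA_n^*)\big(A_nh+r_n(x^\dagger)\big).$$

Now (3.7) follows from (2.6), which also implies $\|g_i(A_nA_n^*)A_n\|\le\sqrt{2C_gs}$.

In scheme II we have $u_{n+1}^*+(z-v_n)=q$. Write $H_+=H_{n+1}(z-v_n)$. The subgradient inequality for $u^*\in J(u)$, followed by (3.6) and (3.2), yields

$$\begin{aligned}H_+^2-H_n(z)^2&=\|u\|^2-\|u_n\|^2-2\langle q,u-u_n\rangle\\&\le2\langle u^*-q,u-u_n\rangle\le2sf(z)+6s\varepsilon_nH_+.\end{aligned}$$

Solving this quadratic inequality proves (3.7).

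Finally, $\sqrt{sf(z)}\le\sigma st+f(z)/(\sigma t)$ and $s\varepsilon_n\le\sigma st$. Inserting these bounds and (3.4) into (3.7) gives (3.3). □

For scheme III we obtain a weaker estimate with an explicit factor.

**Lemma 3.2.** *Assume (2.11) and put $\chi_n=2\mu_n/(1+\mu_n)$. Then scheme III is well defined, $\Delta_{n+1}\le\Delta_n$, and for all $z\in Y^*$*

$$\Delta_{n+1}+t_n\|z-v_n\|\le\frac{t_n+\varepsilon_n}{t_n-\varepsilon_n}\Big(\chi_n\big(\Delta_n+d_n\|z\|\big)+f(z)\Big). \tag{3.8}$$

**Proof.** The multiplier exists because $\varepsilon_n<t_n$. By (2.8) and (3.1),

$$P:=\Delta_{n+1}+(t_n-\varepsilon_n)\|v_n\|\le f(z)+(t_n+\varepsilon_n)\|z\|.$$

The case $z=0$ reads $P\le\Delta_n$ and gives the monotonicity. Averaging the two bounds yields

$$P\le\chi_n\Delta_n+f(z)+(1-\chi_n)(t_n+\varepsilon_n)\|z\|.$$

The left-hand side of (3.8) is at most $t_nP/(t_n-\varepsilon_n)+t_n\|z\|$. It remains to note that $(2-\chi_n)t_n=\chi_nd_n$. □

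## 4. Termination of the Newton iteration

Define $\lambda_0=0$ and $\lambda_{n+1}=\lambda_n+Q_n^*v_n$. Then $\xi_n=\xi_0+A^*\lambda_n$. For $w\in Y^*$ and $t>0$ set

$$\Delta^w=\Delta(\xi_0+A^*w),\qquad\varphi(t)=\inf_{w\in Y^*}\big(\Delta^w+t\|w\|\big). \tag{4.1}$$

The function $\varphi$ is non-decreasing and bounded by $\Delta_0$, while $\varphi(t)/t$ is non-increasing. The *benchmark source condition* is

$$x(\xi_0+A^*w)=x^\dagger\qquad\text{for some }w\in Y^*. \tag{4.2}$$

It implies $\Delta^w=0$ and $\varphi(t)\le\|w\|t$. In the Hilbert setting it reads $x^\dagger-x_0=A^*w$.

From (2.2) we obtain

$$\Delta_n\le\Delta^w+\|w-\lambda_n\|\,\|Ae_n\|. \tag{4.3}$$

For the rest of this section we consider schemes I and II, and we write $S_n(w)=H_n(w-\lambda_n)$. By (3.2) and (4.3),

$$\Delta_n\le4\varphi(t)+12\,t\,S_n(0)\qquad\text{whenever }\|Ae_n\|\le4t. \tag{4.4}$$

**Lemma 4.1.** *Let $\beta=0$ and $j\le n$. Suppose that (2.11) holds for the indices $j,\dots,n$ and that $d_{i+1}\le\eta d_i$ for $j\le i<n$. Then, with a constant $C_1\ge1$,*

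$$S_{n+1}(w)\le C_1\exp\Big(C_1\sum_{i=j}^n\omega_i\Big)\Big(S_j(w)+\frac{\Delta^w}{d_n}\Big)\qquad(w\in Y^*).$$

**Proof.** In step $i$ choose $z=(Q_i^*)^{-1}(w-\lambda_i)$. Then

$$f(z)=\Delta^w,\qquad w-\lambda_{i+1}=Q_i^*(z-v_i). \tag{4.5}$$

Both $Q_i^*$ and its inverse differ from the identity by at most $2\omega_i$. So (3.2) gives

$$H_i(z)\le(1+30\omega_i)S_i(w),\qquad S_{i+1}(w)\le(1+30\omega_i)H_{i+1}(z-v_i).$$

Put $a_i=\sqrt{d_n/d_i}\le\eta^{(n-i)/2}$ and $\sigma_i=\min\{1,(a_i+4\omega_i)/\mu_{\min}\}$. As $\delta\le d_n\le d_i$, (2.9) and (2.11) show that $\sigma_i\ge\varepsilon_i/t_i$. Moreover $\sigma_i\ge a_i$, whence $1/(\sigma_it_i)\le a_i/(\mu_{\min}d_n)$. Lemma 3.1 now yields

$$S_{i+1}(w)\le\exp\big(C(a_i+\omega_i)\big)\,\big(S_i(w)+Ca_i\Delta^w/d_n\big).$$

The assertion follows by iteration, since $\sum_ia_i\le1/(1-\sqrt\eta)$. □

Without a source condition we have no uniform bound on the sum of all $\omega_i$. We therefore apply lemma 4.1 only on ranges of indices where $\varphi(d_i)/d_i$ changes by a bounded factor. On such a range $\varphi(d_i)$ decays geometrically.

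**Theorem 4.2.** *Use scheme I or II with $\beta=0$. There are constants $\Delta_*>0$ and $M\ge1$ such that, if $\Delta_0\le\Delta_*$, all iterates are well defined and lie in $B_\rho$. The stopping index $N$ is finite, and*

$$d_{n+1}\le\eta d_n,\qquad S_{n+1}(0)\le M\varphi(d_n)/d_n\qquad(0\le n<N). \tag{4.6}$$

*In particular, $N\le1+\log_\eta(R\delta/d_0)$ if $d_0>R\delta$.*

**Proof.** Let $L=6C_1$ and $M=40C_1$. Choose $\Delta_*$ so that

$$\frac{C_Q\,(16mML\Delta_*)^{1/m}}{1-\eta^{1/m}}\le\min\Big\{\frac1{C_1},\frac{\omega_*\mu_{\min}}{10}\Big\}. \tag{4.7}$$

We prove (4.6) by induction, together with $10\omega_i\le\omega_*\mu_{\min}$. The latter bound holds for $i=0$. Assume it for $i\le n$, assume (4.6) for the indices below $n$, and let $d_n>R\delta$. Then (2.11) holds for $0,\dots,n$, so step $n$ is well defined.

The numbers $\Phi_i=\varphi(d_i)/d_i$, $i\le n$, are non-decreasing. By lemma 2.1, (4.4) and the induction hypothesis,

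$$\Delta_i\le16M\varphi(d_i)\qquad(i\le n). \tag{4.8}$$

Let $j\le n$ be the smallest index with $L\Phi_j\ge\Phi_n$. Then $S_j(0)\le M\Phi_n/L$. Indeed, $S_0(0)=0$, and $S_j(0)\le M\Phi_{j-1}$ for $j\ge1$. For $j\le i\le n$ we have

$$\varphi(d_i)=d_i\Phi_i\le L\,d_i\Phi_j\le L\,\eta^{i-j}\Delta_0.$$

Hence (4.7) and (4.8) give $\sum_{i=j}^n\omega_i\le1/C_1$. By lemma 4.1 and (3.2), for every $w$,

$$S_{n+1}(0)\le5\|w\|+3C_1\big(S_j(0)+5\|w\|+\Delta^w/d_n\big).$$

Taking the infimum over $w$ we arrive at

$$S_{n+1}(0)\le(3C_1M/L+20C_1)\,\Phi_n=M\Phi_n.$$

Since $\|Ae_{n+1}\|\le4d_n$, estimate (4.4) gives $\Delta_{n+1}\le16M\Delta_0$. So $10\omega_{n+1}\le\omega_*\mu_{\min}$ by (4.7), and $x_{n+1}\in B_\rho$. Now (2.10) yields $d_{n+1}\le(\mu_{\max}+\omega_*)d_n\le\eta d_n$. This completes the induction, and the geometric decay of $d_n$ bounds $N$. □

## 5. Regularization without loss of order

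**Theorem 5.1.** *Assume (1.2), (2.1), (2.4) and (2.5) with $\beta=0$, and let $\Delta_0\le\Delta_*$. Use scheme I in the Hilbert setting, or scheme II with any real Banach space $Y$. Then, for every $\delta>0$,*

$$\frac1m\|x^\dagger-x_{N(\delta)}\|^m\le\Delta_{N(\delta)}\le C\,\varphi(\delta). \tag{5.1}$$

*The constants $\Delta_*$ and $C$ depend only on the parameters listed at the end of section 2. In particular, they depend neither on $Y$ nor on $\varphi$.*

**Proof.** Lemma 2.1 gives $\|Ae_N\|\le4R\delta$. If $N\ge1$, then $d_{N-1}>R\delta$ and (4.6) implies $S_N(0)\le M\varphi(R\delta)/(R\delta)$. This bound is trivial for $N=0$. By (4.4),

$$\Delta_N\le16M\varphi(R\delta)\le16MR\,\varphi(\delta).\qquad\square$$

Convergence and rates now follow from properties of $\varphi$ alone. Write $\Theta_0=\Theta-\xi_0$.

**Corollary 5.2.** *Under the assumptions of theorem 5.1 the following statements hold.*

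*(a) If $x^\dagger$ minimizes $\Theta_0$ on $x^\dagger+\mathsf N(A)$, then $x_{N(\delta)}\to x^\dagger$ as $\delta\to0$.*

*(b) If $\psi$ is non-decreasing and $\Theta_0(x^\dagger)-\Theta_0(x)\le\psi(\|A(x-x^\dagger)\|)$ for all $x\in X$, then $\Delta_{N(\delta)}\le C\psi(\delta)$.*

*(c) Under (4.2), $\Delta_{N(\delta)}\le C\|w\|\delta$.*

*(d) In the Hilbert setting let $x^\dagger-x_0=(A^*A)^\kappa h$ with $0<\kappa\le1/2$. Then*

$$\|x^\dagger-x_{N(\delta)}\|\le C\,\|h\|^{1/(2\kappa+1)}\,\delta^{2\kappa/(2\kappa+1)}.$$

**Proof.** Let $x^t$ minimize $\Theta_0$ subject to $\|A(x^\dagger-x)\|\le t$. By (2.3) there is a $w$ with $x^t=x(\xi_0+A^*w)$ and $\langle w,A(x^\dagger-x^t)\rangle=t\|w\|$. Therefore

$$\varphi(t)\le\Delta^w+t\|w\|=\Theta_0(x^\dagger)-\Theta_0(x^t),$$

which proves (b).

As $t\downarrow0$, the values $\Theta_0(x^t)$ are non-decreasing and bounded by $\Theta_0(x^\dagger)$. For $t'<t$ we have $\|x^{t'}-x^t\|^m\le m(\Theta_0(x^{t'})-\Theta_0(x^t))$. So $x^t$ converges to a point of $x^\dagger+\mathsf N(A)$. Under the hypothesis of (a), lower semicontinuity gives $\lim\Theta_0(x^t)\ge\Theta_0(x^\dagger)$. Hence $\varphi(t)\to0$.

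Part (c) follows from $\varphi(t)\le\|w\|t$.

For (d) let $h\neq0$, let $P$ be the spectral projection of $A^*A$ for $[a^2,\infty[$ with $a>0$, and put $w=A(A^*A)^{\kappa-1}Ph$. Then $\Delta^w\le a^{4\kappa}\|h\|^2/2$ and $\|w\|\le a^{2\kappa-1}\|h\|$. Choose $a^{2\kappa+1}=\delta/\|h\|$. □

The order in (d) is optimal already for linear problems [4, chapter 3]. Neither $w$ nor $h$ has to be small.

**Remark 5.3.** The smallness conditions of [19, theorem 5.1] differ from $\Delta_0\le\Delta_*$, but they too give the rate $\sqrt\delta$. The proofs of lemmas 3.1 and 4.1 work for any $\theta,\eta<1$, $R\ge1$ and $\mu_{\min}\le\mu_n\le1$. Under Rieder's hypotheses, with $C_Q>0$, the following facts hold uniformly in small $\delta$ for $n<N$, see [19, (3.6), (4.3), (4.15), (4.19) and lemma 4.6]:

- the iterates lie in $B_\rho$, the tolerances are bounded away from zero, and $\varepsilon_n\le t_n/\tau$;
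- $d_{n+1}\le\eta d_n$, and $\|e_n\|$ is bounded by a decaying geometric sequence.

So $\sum_{n<N}\omega_n$ is bounded. Lemma 4.1 with $j=0$ and $\Delta^w=0$ bounds $\|w-\lambda_N\|$, and (4.3) gives $\|e_N\|=\mathcal O(\sqrt\delta)$.

## 6. The role of the tolerances

We turn to the unshifted scheme III and now allow $\beta>0$ in (2.5). Constants may also depend on $\beta$ and on the exponent $\gamma$ below.

**Theorem 6.1.** *Assume (1.2), (2.1), (2.4) and (2.5), and use scheme III with any real Banach space $Y$. Let $\varphi(t)\le Et^\gamma$ for all $t>0$, where $0<\gamma\le1$, and let $0\le m\beta<\min\{\gamma,1/2\}$. There is a constant $E_*>0$ with the following property. If $x_0\in B_\rho$, $d_0>R\delta$ and $Ed_0^\gamma\le E_*$, then the iteration is well defined, it terminates, and*

$$\Delta_N\le CE\,\delta^\gamma\sum_{j=0}^N\ \prod_{i=j}^{N-1}\frac{2\mu_i^{1-\gamma}}{1+\mu_i}. \tag{6.1}$$

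*If (4.2) holds and we take $\gamma=1$, $E=\|w\|$, then*

$$\Delta_N\le C\,\|w\|\,\delta\prod_{i=0}^{N-1}\frac2{1+\mu_i}. \tag{6.2}$$

**Proof.** Put $\widetilde\omega_i=10\omega_i/\mu_i$. Suppose that steps $0,\dots,n-1$ have been carried out and that

$$\sum_{i<n}\widetilde\omega_i\le\omega_*. \tag{6.3}$$

This is trivially true for $n=0$.

For $i<n$ we then have (2.11), and $\omega_{i+1}\le\omega_i$ by lemma 3.2. So (2.10) gives $|d_{i+1}-t_i|\le\widetilde\omega_it_i$. It follows that both $d_i$ and $t_i$ decrease at least by the factor $\eta$ from one step to the next. As $t_i\ge\tau\delta$, we get $\sum_{i<n}\delta/t_i\le1/(1-\eta)$. Since $\omega_*\le1/2$, we also have

$$\frac12\prod_{i=j}^{l-1}\mu_i\le\frac{d_l}{d_j}\le2\prod_{i=j}^{l-1}\mu_i\qquad(j\le l\le n). \tag{6.4}$$

Let $U_i(w)=\Delta_i+d_i\|w-\lambda_i\|$. Lemma 3.2 and (4.5) yield

$$U_{i+1}(w)\le k_i\big(\chi_iU_i(w)+\Delta^w\big),\qquad k_i=(1+\widetilde\omega_i)\,\frac{1+\omega_i}{1-\omega_i}\,\frac{t_i+\varepsilon_i}{t_i-\varepsilon_i}. \tag{6.5}$$

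Here $\prod_{i<n}k_i\le C$, because $\varepsilon_i/t_i\le\min\{\theta,\ \delta/t_i+\widetilde\omega_i\}$.

We have $|U_i(w)-U_i(0)|\le d_i\|w\|$ and $\chi_id_i\le2t_i\le4d_{i+1}$. Optimizing over $w$ in (6.5) therefore gives

$$U_{i+1}(0)\le k_i\big(\chi_iU_i(0)+5\varphi(d_{i+1})\big).$$

Further, $U_0(0)=\Delta_0\le3\varphi(d_0)$ by (4.3) and lemma 2.1. Thus

$$\Delta_l\le C\sum_{j=0}^l\varphi(d_j)\prod_{i=j}^{l-1}\chi_i\qquad(l\le n). \tag{6.6}$$

Fix $\gamma_0$ with $m\beta<\gamma_0<\min\{\gamma,1/2\}$. From $\chi_i\le\sqrt{\mu_i}$, (6.4) and (6.6) we infer

$$\Delta_l\le CE_*\sum_{j=0}^l(d_j/d_0)^{\gamma_0}(d_l/d_j)^{1/2}\le CE_*(d_l/d_0)^{\gamma_0}.$$

If $d_n>R\delta$, then (2.5) gives $\widetilde\omega_l\le CE_*^{1/m}\eta^{l(\gamma_0/m-\beta)}$ for all $l\le n$. The constant does not depend on $n$ or $E_*$. For small $E_*$ we obtain (6.3) with $n+1$ in place of $n$, and step $n$ is well defined. By induction the iteration continues until it terminates.

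Now take $l=N$ in (6.6). By (6.4), $d_j\le2R\delta\prod_{i=j}^{N-1}\mu_i^{-1}$, which proves (6.1).

Under (4.2) we have $\Delta^w=0$ and $U_0(w)\le4d_0\|w\|$. So (6.5) gives $\Delta_N\le C\|w\|\,d_0\prod_{i<N}\chi_i$, and (6.2) follows from (6.4). □

**Corollary 6.2.** *Let $F(x_0)\ne y$ and let the assumptions of theorem 6.1 hold for all small $\delta$. For a fixed $\mu\in[\mu_{\min},\mu_{\max}]$ choose*

$$\mu_n=\max\{\mu\,(d_n/d_0)^\beta,\ \tau\delta/d_n\}.$$

*(a) Let $\beta=0$ and put*

$$\gamma_\mu=1-\log_{1/\mu}\frac2{1+\mu}\in\,]1/2,1[.$$

*If $\gamma\ne\gamma_\mu$, then $\Delta_{N(\delta)}=\mathcal O(\delta^{\min\{\gamma,\gamma_\mu\}})$.*

*(b) Let $\beta>0$. Then $N(\delta)=\mathcal O(\log|\log\delta|)$. Moreover, $\Delta_{N(\delta)}=\mathcal O(\delta^\gamma)$ if $\gamma<1$, and $\Delta_{N(\delta)}=\mathcal O(\delta\,|\log\delta|^{\log_{1+\beta}2})$ if $\gamma=1$.*

**Proof.** Since $\tau\delta\le t_{i+1}\le\eta t_i$, the safeguard can be active only in the last step. Every factor in (6.1) is at most 2.

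In (a) all factors except possibly the last equal $\mu^{\gamma_\mu-\gamma}$. For $\gamma<\gamma_\mu$ the sum in (6.1) is bounded. For $\gamma>\gamma_\mu$ it is $\mathcal O(\delta^{\gamma_\mu-\gamma})$, because $\mu^{N-1}\ge R\delta/(2d_0)$ by (6.4).

In (b) we have $d_{i+1}/d_0\le\eta\,(d_i/d_0)^{1+\beta}$ for $i<N-1$. Together with $d_{N-1}>R\delta$ this gives $(1+\beta)^N=\mathcal O(|\log\delta|)$. For $\gamma=1$ bound the sum in (6.1) by $2^{N+1}$. For $\gamma<1$ note that $\mu_i\le\eta^{\beta i}$ for $i<N-1$. So all but a bounded number of the factors are at most $1/2$, and the sum is bounded. □

For constant tolerances and $\gamma=1$ we have thus recovered the form of the exponent in (1.3), with $\eta$ replaced by $\mu$ and $\Lambda=2/(1+\mu)$.

## 7. Sharpness: a model problem

The product in (6.2) is attained already by linear problems with exact data.

**Theorem 7.1.** *Let $\{\mu_n\}\subset\,]0,\mu_{\max}]$ and $k\in\mathbb N_0$. For every sufficiently small $d_0>0$ there are a compact linear map $F:\ell^2\to\ell^\infty$ with $\|F\|\le1$, a penalty satisfying (2.1) with $m=2$, and an initial guess with the following properties.*

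*The solution $x^\dagger=0$ satisfies (4.2) with $\|w\|=1$. Further, $\|F(x_0)\|=d_0$ and $\Delta_0\le d_0$. For any $N\ge1$, $y^\delta=y$ and $\delta=d_0\mu_0\cdots\mu_{N-1}/R$, scheme III with the tolerances $\{\mu_n\}$ stops after $N$ steps, and*

$$\|x^\dagger-x_N\|^2\ge\frac{(1-\mu_{\max})^2}{128\,(1+|N-k|)^2}\ \delta\prod_{i<N}\frac2{1+\mu_i},\qquad\Delta_N\ge\frac{\mu_N}4\,\delta\prod_{i<N}\frac2{1+\mu_i}. \tag{7.1}$$

**Proof.** We prescribe the iterates first and then fit $F$ and $\Theta$ to them. Set

$$c_*=\frac{(1-\mu_{\max})^2}{16},\qquad c_n=\frac{c_*}{(1+|n-k|)^2},\qquad a_n=\mu_n+c_n,\qquad d_{n+1}=\mu_nd_n.$$

Let $Z_0=h_0=1$ and, for $n\ge1$,

$$Z_n=\frac{2Z_{n-1}}{1+a_n},\qquad h_n=Z_n-Z_{n-1}=\frac{1-a_n}2Z_n.$$

We have $1-a_n\ge(1-\mu_{\max})/2$ and $\sum_nc_n\le3/16$. Hence $h_n>0$, $Z_n\to\infty$, and

$$Z_n\ge\frac12\prod_{i<n}\frac2{1+a_i}\ge\frac14\prod_{i<n}\frac2{1+\mu_i}. \tag{7.2}$$

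Let $\mathbf e_0,\mathbf e_1,\dots$ be the unit sequences. Define

$$x_n=(c_nd_nZ_n/2)^{1/2}\,\mathbf e_n\in\ell^2,\qquad z_n=\sum_{j\le n}h_j\mathbf e_j\in\ell^1\subset(\ell^\infty)^*.$$

For $n\ge1$ let $y_n\in\ell^\infty$ have the entries $d_n$ at the positions $j<n$ and $-d_n$ at the positions $j\ge n$. Put $y_0=d_0(a_0,-1,-1,\dots)$.

Define $F=A$ by $Ax_n=y_n$. Since $d_n\le\mu_{\max}^nd_0$, we have

$$\sum_n\|A\mathbf e_n\|\le\sum_n(2d_n/c_n)^{1/2}\le1$$

for small $d_0\le1$. So $A$ is compact and $\|A\|\le1$. Set $\xi_n=A^*z_n$.

We claim that

$$\langle\xi_n,x_n\rangle=a_nd_nZ_n,\qquad\langle\xi_j,x_n\rangle\le d_{j+1}Z_j\quad(j\ne n). \tag{7.3}$$

For $j<n$ we have $\langle\xi_j,x_n\rangle=\langle z_j,y_n\rangle=d_nZ_j\le d_{j+1}Z_j$. For $j\ge n$,

$$\langle\xi_j,x_n\rangle=a_nd_nZ_n-d_n(h_{n+1}+\dots+h_j), \tag{7.4}$$

which contains the equality in (7.3). To treat $j>n$, observe that

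$$2(a_ia_{i+1}-\mu_i\mu_{i+1})\le4c_*\le(1-a_i)(1-a_{i+1}).$$

Therefore

$$\begin{aligned}a_id_iZ_i-d_ih_{i+1}&=\tfrac12d_iZ_{i+1}\big(2a_ia_{i+1}-(1-a_i)(1-a_{i+1})\big)\\&\le d_{i+2}Z_{i+1}\le a_{i+1}d_{i+1}Z_{i+1}.\end{aligned}$$

Using $d_n\ge d_i$ in (7.4) and applying this estimate successively for $i=n,\dots,j-1$ proves (7.3).

Now put $\ell_j(x)=\langle\xi_j-x_j,x\rangle-d_{j+1}Z_j$ and

$$\Theta(x)=\frac12\|x\|^2+\sum_{j\ge0}\frac{\max\{\ell_j(x),0\}^2}{2\|x_j\|^2}.$$

This function is lower semicontinuous and satisfies (2.1) with $m=2$. As $\Theta\ge0=\Theta(0)$, we have $x(0)=0$. So (4.2) holds with $w=-z_0$.

By (7.3), $\ell_n(x_n)=\|x_n\|^2$ and $\ell_j(x_n)\le0$ for $j\ne n$. Moreover, $\|\xi_j-x_j\|\le2Z_j$. For $j>n$ and $\|x-x_n\|\le d_n/4$, (7.4) thus gives $\ell_j(x)\le d_n(2Z_n-Z_j/2)$. Hence only finitely many terms of the series contribute near $x_n$. It follows that $\Theta$ is differentiable at $x_n$, with

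$$\Theta'(x_n)=\xi_n,\qquad\Theta(x_n)=\|x_n\|^2.$$

For $y^\delta=y=0$ we have $r_n(x_{n+1})=-y_{n+1}$, which has norm $\mu_nd_n$. The element $v_n=h_{n+1}\mathbf e_{n+1}$ satisfies (2.8). The minimizer in scheme III is unique, and so is the subgradient of $\Theta$ at $x_{n+1}$. Therefore scheme III produces exactly the pairs $(x_n,\xi_n)$. For $\delta=d_N/R$ it stops at $N$, and the safeguard $t_n\ge\tau\delta$ is respected.

Finally, $\|x_n\|^2=c_nd_nZ_n/2$ and $\Delta_n=(\mu_n+c_n/2)d_nZ_n$. So $\Delta_0\le d_0$, and (7.1) follows from (7.2). □

Taking $k=N$ shows that (6.2) is sharp up to a constant for every admissible finite sequence of tolerances.

Taking $k=0$ gives a single problem for all $N$. With constant tolerances it shows that the exponent $\gamma_\mu$ in corollary 6.2(a) cannot be raised. With $\mu_n=\mu^{(1+\beta)^n}$, which is the rule of corollary 6.2(b) for this problem, it shows that the power of the logarithm cannot be lowered.

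For small $d_0$ the same problems satisfy the hypotheses of theorem 5.1. Scheme II with $\beta=0$ solves them with $\Delta_N=\mathcal O(\delta)$.

## 8. Discussion and conclusion

In Hilbert spaces Rieder [20] extended (1.3) to weaker Hölder source conditions, again with a loss. Hanke [7] proved the optimal order for the Levenberg–Marquardt scheme. The closest Hilbert space result is Jin's [10, theorem 2.1]. It gives the rate of corollary 5.2(d) for the Landweber iteration, the implicit iteration, asymptotic regularization and Tikhonov regularization, provided that the source element is small and $R>2$. Jin also treats Hilbert scales, which we do not. Scheme I comprises the whole class (2.6), including the $\nu$-methods, and needs neither restriction. Corollary 5.2(a) answers, for this class, the question of convergence under weaker assumptions raised in [19, section 8]. For inner schemes with monotone error, convergence was studied by Lechleiter and Rieder [15].

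In Banach spaces the analyses [12, 16, 17] establish convergence. Ishida and Nagayasu [9] obtain rates for the Levenberg–Marquardt method from a Hölder stability estimate, which we do not assume. For a Hilbert data space, rates under source conditions are known for the Bregman iteration applied to linear problems [1, 5] and for Landweber-type methods [11].

The iteratively regularized Gauss–Newton method reaches rates like those of corollary 5.2 with Banach data [13, 14]. It penalizes the distance to the initial guess in every step and differs from `REGINN` already in Hilbert spaces. Scheme II instead stores a weighted sum of past linear residuals, and this memory drops out for Hilbert data.

Several ingredients are borrowed. Following the source element through the iteration is Rieder's idea [19, lemma 4.5], and Jin [11] uses a sequence like $\{\lambda_n\}$ with convex penalties. The function $\varphi$ is a form of the approximate source conditions of Hofmann [8]. The functional (2.7) adapts the nonquadratic method of multipliers, see Eckstein [3], and is related to adding back the residual as in [18]. The loss in section 7 resembles that of the pure greedy algorithm, see DeVore and Temlyakov [2].

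Some questions remain open. Schemes II and III require exact convex minimization, and we have not treated conjugate gradients or explicit inner iterations in Banach spaces. No rate beyond the benchmark is claimed. The lower bound uses $Y=\ell^\infty$ and a specially designed penalty, so the loss for a particular space and penalty may be smaller.

Within these limits the role of the factor $\Lambda^N$ in (1.3) is now clear. It is superfluous in Rieder's own setting. For the Levenberg–Marquardt scheme in Banach spaces its worst-case size is $\prod_n2/(1+\mu_n)$. The shifted scheme removes it for every Banach data space.
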